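# Efficiency Bounds for Markov Longitudinal Models When the Time Order Is Lost

Claude

*Autonomous unpublished manuscript*

**Abstract**

Generalized estimating equations (GEE) and quadratic inference functions (QIF) gain efficiency from serial correlation, provided that the order of each subject's records is known. We study the information that survives when this order is lost. For stationary finite-order Markov models with positive densities and a mixing condition, we find the limiting Fisher information per record and a necessary and sufficient condition for working independence to be efficient. The condition holds in linear regression without lags when covariates and errors are independent Gaussian autoregressions.

Strong correlation changes the answer. Take i.i.d. centered covariates and $n$ unit-variance Gaussian AR(1) errors $s_t$, with $1-\rho$ polynomially small in $n$. The information per subject is then asymptotic to the covariate covariance times
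$$n+\zeta(3/2)\,\pi^{-1/2}(1-\rho^2)^{-3/2}\,\mathbb E[\max_t s_t-\min_t s_t].$$
The efficiency of the best GEE or QIF therefore falls from one to zero at $1-\rho\asymp n^{-2/3}(\log n)^{1/3}$. An explicit nonlinear estimating equation is efficient on both sides of this threshold. Efficiency here refers to letting the number of subjects, and then $n$, tend to infinity.

**Keywords** *Fisher information; longitudinal data; unordered records; working independence*

## 1 Introduction

Many studies collect a long series of records from each subject. In an electroencephalogram (EEG) experiment, a record consists of a tensor of features and the outcome of one trial. Neighboring trials are usually correlated. GEE (Liang and Zeger, 1986) uses this through a working correlation matrix, and QIF (Qu et al., 2000) through a family of basis matrices. Chen et al. (2022) extended QIF to tensor covariates with lagged effects.

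In their EEG analysis, Chen et al. (2022, Section 5.3) found that working independence outperformed every correlated structure they tried. They noted that the trials carried no sequence labels, so the algorithms could not tell neighboring trials from distant ones. This raises a basic question. *Once the order is lost, can any method still profit from serial correlation?*

For equations that are linear in the residuals the answer is simple, because shuffling makes the covariance exchangeable. The likelihood, however, is a mixture over $n!$ orders and is not Gaussian even when the errors are. It may contain information that second moments miss.

Earlier work mostly concerns other missing links. In broken samples (DeGroot and Goel, 1980; Bai and Hsing, 2005) and shuffled regression (Pananjady et al., 2018), the pairing of two variables is lost. Burman et al. (2026) study unlinked regression with dependent data, and Huang and Schneider (2009) fit dynamical systems to unordered states. In our problem each record is intact and only its time is missing.

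The closest mathematical results concern independent observations. Greenshtein and Ritov (2009) and Han and Niles-Weed (2024) compare permutation mixtures with product laws. Harchaoui et al. (2024) show that an average over matchings is, to first order, a projection onto functions of one variable. Our first theorem is an analogue for a dependent sequence. Its Hilbert space viewpoint comes from the Boltzmann–Gibbs principle for particle systems (Brox and Rost, 1984). We know of no earlier efficiency bound for the present problem.

We prove two theorems. Theorem 1 gives the bound for a fixed mixing Markov model, which may include lags, feedback and discrete outcomes. In Gaussian autoregressive regression without lags it confirms the explanation of Chen et al. in a strong form: no regular estimator improves on working independence to first order, even if the true correlation is known.

Theorem 2 shows that this conclusion fails for strongly correlated Gaussian AR(1) errors with i.i.d. centered covariates, and gives the exact leading term. For $1-\rho=n^{-a}$, the information per subject has the following orders.

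| | $0<a<2/3$ | $2/3\le a<1$ | $a\ge1$ |
|---|---|---|---|
| Order known | $n^{1+a}$ | $n^{1+a}$ | $n^{1+a}$ |
| Order lost, best estimator | $n$ | $n^{3a/2}\sqrt{\log n}$ | $n^{a+1/2}$ |
| Order lost, best GEE or QIF | $n$ | $n$ | $n^{a}$ |

The case $a=1$ corresponds to dense sampling over a fixed period. The extra information comes from the roughness of the residual histogram. A slowly moving error process produces many small peaks, and a wrong coefficient blurs them.

## 2 Method

**Notations.** There are $m$ i.i.d. subjects with $n$ records each, and we omit the subject index. A record is $\xi_t=(x_t,y_t)$, where $x_t\in\mathbb R^p$ is the vectorized covariate tensor and $p$ is fixed. We write $\varphi$ for the standard normal density and $*$ for convolution. The constants $c,C>0$ may change from line to line.

### 2.1 Information in Unordered Records

We observe only the multiset $\{\xi_1,\dots,\xi_n\}$, which generates a $\sigma$-field $\mathcal U$. If the ordered records have density $p_n$, then
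$$\mathbb E[Y\mid\mathcal U]=\frac{\sum_\sigma Y(\xi_\sigma)p_n(\xi_\sigma)}{\sum_\sigma p_n(\xi_\sigma)},\tag{1}$$
where $\xi_\sigma$ runs over all reorderings.

Let $S_n$ be the score of the ordered records for a finite-dimensional parameter $\theta$. Under differentiability in quadratic mean, the score of a statistic is the conditional expectation of the full score (Le Cam and Yang, 1988). The information per subject is thus
$$\mathcal I_n=\operatorname{Cov}\big(\mathbb E[S_n\mid\mathcal U]\big).$$
As $m\to\infty$, no regular estimator has asymptotic covariance below $\mathcal I_n^{-1}$ (van der Vaart, 1998, Chapter 8).

An unbiased estimating function $\Psi$ has Godambe information
$$\mathcal G(\Psi)=\mathbb E[S_n\Psi^\top]\operatorname{Cov}(\Psi)^{-1}\mathbb E[\Psi S_n^\top].$$
For the extended score of QIF, this is the matrix $\mathbf J_0^\top\mathbf C_0^{-1}\mathbf J_0$ of Chen et al. (2022, Theorem 1).

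### 2.2 GEE and QIF with Shuffled Records

Our main example is
$$y_t=\langle x_t,w\rangle+s_t,\qquad s\sim N(0,R),\qquad R_{tu}=\rho^{|t-u|},\quad 0<\rho<1.\tag{2}$$
Here the $x_t$ are i.i.d., centered and independent of $s$, with nonsingular covariance $\Sigma$. With the order known, the information for $w$ is $\operatorname{tr}(R^{-1})\Sigma$.

Observing the multiset is equivalent to receiving the records in uniformly random order. Let $X$ and $r$ be the design matrix and residual vector in that order. Let $\bar p$ and $\bar R$ be the density and covariance of the shuffled errors. The off-diagonal entries of $\bar R$ all equal $\bar\rho$, the average of $R_{tu}$ over $t\ne u$.

**Proposition 1.** *In model (2), $\mathcal I_n=I_n\Sigma$ with $I_n=\mathbb E|\nabla\log\bar p|^2$. Working independence has Godambe information $n\Sigma$. Among estimating functions $H(X)^\top r$, which include GEE and QIF with any working or basis matrices, the largest Godambe information is $\operatorname{tr}(\bar R^{-1})\Sigma$. Moreover,*
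$$\operatorname{tr}(\bar R^{-1})\asymp\max\{n,(1-\rho)^{-1}\},$$
*and $\operatorname{tr}(\bar R^{-1})\sim n$ if $n(1-\rho)\to\infty$.*

All proofs are collected in the Appendix.

## 3 Asymptotic Analysis

In this section the law of the process does not change with $n$. We use three conditions.

1. For each $\theta$, the process $(\xi_t)_{t\in\mathbb Z}$ is a stationary Markov chain of order $q$ on a closed subset of a Euclidean space. Its finite-dimensional densities, with respect to powers of a fixed measure, are continuous and positive.
2. These densities are differentiable in $\theta$ at the true value, pointwise and in quadratic mean.
3. At the true value, for every finite interval $\Lambda$, the maximal correlation between $\xi_\Lambda$ and $\{\xi_t:\operatorname{dist}(t,\Lambda)\ge j\}$ is at most $Ce^{-cj}$. The maximal correlation $\varrho$ between $\xi_0$ and all other records is less than one.

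The state space may have discrete coordinates. Condition 3 holds, for example, when the transition density is bounded above and away from zero. It also holds for stable Gaussian vector autoregressions with nonsingular innovations.

Let $\Lambda\supseteq[-q,q]$ be a finite interval and put $e_t=(\xi_{t+j})_{j\in\Lambda\setminus\{0\}}$. Let $\chi$ be the density of $(\xi_0,e_0)$ with respect to the product of its two marginals. For bounded, compactly supported $a$ and $b$, define
$$A(a,b)=\sum_{t:\,t+\Lambda\subseteq[1,n]}\frac{a(\xi_t)b(e_t)}{\chi(\xi_t,e_t)}.$$

**Lemma 1.** *Under conditions 1 and 3, if $\mathbb Ea(\xi_0)=\mathbb Eb(e_0)=0$, then $\|\mathbb E[A(a,b)\mid\mathcal U]\|_2=O(1)$.*

On centered square-integrable functions of one record, define the long-run covariance operator
$$\mathcal Kg(\xi_0)=\sum_{j\in\mathbb Z}\mathbb E[g(\xi_j)\mid\xi_0].$$
The function $S_1$ is the score of a single record. By working independence we mean the estimating function $\sum_tS_1(\xi_t)$.

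**Theorem 1.** *Under conditions 1–3, $\mathcal K$ has a bounded inverse. With $g=\mathcal K^{-1}S_1$, taken componentwise,*
$$\Big\|\mathbb E[S_n\mid\mathcal U]-\sum_{t=1}^ng(\xi_t)\Big\|_2=o(\sqrt n),\qquad \frac{\mathcal I_n}{n}\to\mathcal I:=\mathbb E\big[S_1(\mathcal K^{-1}S_1)^\top\big].$$
*Suppose also that the components of $S_1$ are linearly independent. Then $n^{-1}\mathcal G(\sum_tg(\xi_t))\to\mathcal I$. Working independence attains the same limit if and only if $\mathcal K$ maps the span of these components into itself.*

**Corollary 1.** *Let $y_t=\sum_{j=0}^\tau\langle x_{t-j},w_j\rangle+s_t$. Suppose that $x$ and $s$ are independent, centered, stable Gaussian autoregressions of finite order, with known laws and nonsingular innovations.*

*(a) If $\tau=0$, working independence attains $\mathcal I$.*

*(b) For every $\tau$, the matrix $\mathcal I$ for the $p(\tau+1)$ coefficients has rank at most $p+1$.*

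Thus, without the order, most directions in a lagged model carry information $o(n)$.

## 4 Algorithm

We return to model (2) and allow $\rho$ to approach one.

### 4.1 A Mean-Shift Estimating Equation

Put
$$h^2=\frac{1-\rho^2}{\rho},\qquad \kappa(u)=\frac2\pi\int_0^\infty\frac{\omega\sin(\omega u)}{1+e^{\omega^2/2}}\,d\omega.$$
Taking Fourier transforms shows that $\kappa+\varphi*\kappa=-2\varphi'$. For residuals $r_t=y_t-\langle x_t,w\rangle$, define
$$\Psi(w)=\sum_tx_t\psi_t,\qquad \psi_t=\frac{\sum_u\kappa((r_u-r_t)/h)}{\sum_u\varphi((r_u-r_t)/h)}.\tag{3}$$
This function does not use the order. The ratio $\psi_t$ is a mean shift in the sense of Fukunaga and Hostetler (1975), with a kernel and bandwidth determined by the serial correlation.

**Algorithm 1.**

1. Compute the pooled least squares estimate $\tilde w$.
2. Evaluate (3) and its Jacobian at $\tilde w$ for each subject $i$.
3. Return $\hat w=\tilde w-[\sum_i\nabla\Psi_i(\tilde w)]^{-1}\sum_i\Psi_i(\tilde w)$.

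*Remark 1.* The function (3) is unbiased for every $h$ and every error law independent of the covariates. Replacing $h$ by a $\sqrt m$-consistent estimate therefore leaves the limit law unchanged. The unordered residuals provide such an estimate, because $\bar\rho$ is a smooth, strictly increasing function of $\rho$.

### 4.2 Efficiency Analysis

Fix $\gamma\in(0,1)$ and assume for the rest of this section that
$$n^{-1/\gamma}\le1-\rho\le n^{-\gamma}.\tag{4}$$
Set $z_t=s_t/h$. Then $z_{t+1}=\rho z_t+\sqrt\rho\,G_{t+1}$ with independent standard normal $G_t$. The density of $z$ is proportional to
$$\prod_{t<n}\varphi(z_{t+1}-z_t)\cdot\exp\Big(-\frac{(1-\rho)^2}{2\rho}\sum_tz_t^2-\frac{1-\rho}2(z_1^2+z_n^2)\Big).\tag{5}$$
From now on $\mathcal U$ is generated by the set $\{z_1,\dots,z_n\}$, and $x,y$ without subscripts denote real levels.

Let $\sigma_t$ be the derivative of the logarithm of (5) in $z_t$. For a point $a$ of the set, let $t(a)$ be its time and put $D(a)=\mathbb E[\sigma_{t(a)}\mid\mathcal U]$. Then $I_n=h^{-2}\mathbb E\sum_tD(z_t)^2$. Since $\mathbb Ez_t\sigma_t=-1$ and $\mathbb Ez_t^2=h^{-2}$,
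$$I_n=n+h^{-2}\,\mathbb E\sum_t\big(D(z_t)+h^2z_t\big)^2.\tag{6}$$

Define
$$f(x)=\sum_t\varphi(z_t-x),\qquad N=\sum_t\delta_{z_t},\qquad \mu=\sum_{t<n}\frac{\delta_{(z_t,z_{t+1})}}{\varphi(z_{t+1}-z_t)}.$$
Let $\mu^{(2)}$ be $\mu\otimes\mu$ with the terms having equal time indices removed. The first lemma uses the segment reversal known from the traveling salesman problem (Croes, 1958).

**Lemma 2.** *The measure $\Pi=\mathbb E[\mu\mid\mathcal U]$ is symmetric. The measure $\mathbb E[\mu^{(2)}\mid\mathcal U]$ is invariant under $(a,b,c,d)\mapsto(a,c,b,d)$.*

An event is *overwhelming* if its complement has probability $O(n^{-A})$ for every $A$. We write $Y\prec Z$, or $Y=O_\prec(Z)$, if for each $\eta>0$ it is overwhelming that $|Y|\le n^\eta Z$ simultaneously for all indices in the statement. Put
$$L=\log^2n,\qquad L_0=\log^{3/4}n,\qquad \beta=\gamma/100,\qquad \nu_0=n^{\gamma/12}.$$

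Let $v$ be a function whose derivative has Fourier transform $\omega^2/\sinh(\omega^2/2)$. Then $v$ is bounded, $v-\varphi*v=\kappa$ and $\int v'=2$. Define the martingale
$$M_t(x)=\sum_{u<t}\big\{v(z_{u+1}-x)-\mathbb E[v(z_{u+1}-x)\mid z_u]\big\},\qquad M=M_n.$$

**Lemma 3.** *For all $x$ with $\nu:=f(x)\ge n^\beta$, the following hold with $\varepsilon=\nu^{-1/2}+h$.*

*(a) If $|y-x|\le3L$, then $f(y)-\nu\prec\nu\varepsilon$.*

*(b) Let $I,J\subset[x-2L,x+2L]$ be intervals of length at most $2$, at distance $d\le2L_0$. Then*
$$|N(I)-\nu|I||+\varphi(d)\,\big|\mu(I\times J)-\nu|I||J|\big|\prec1+\sqrt{\nu|I|}+h\nu|I|.$$

*(c) We have $\max_t|M_t(x)|+|M'(x)|\prec\sqrt\nu$, and*
$$\sum_t\kappa(z_t-x)=M(x)-h^2x\nu+O_\prec(1+h\varepsilon\nu).$$

The next lemma is the key step. It replaces the average over $n!$ orders by the mean shift.

**Lemma 4.** *For all points $x$ of the set with $\nu=f(x)\ge n^\beta$,*
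$$D(x)=\frac1\nu\sum_t\kappa(z_t-x)+O_\prec(\varepsilon\varepsilon'),\qquad \varepsilon'=\nu^{-1/6}+h.$$

It remains to control rarely visited levels. Let $\mathcal R=\max_tz_t-\min_tz_t$, and let $\mathcal B$ be the set of $x\in[\min z_t-1,\max z_t+1]$ with $f(x)\le2\nu_0$.

**Lemma 5.** *We have $\mathbb E\mathcal R\ge cn^{\gamma/2}$ and $\mathbb E|\mathcal B|\le n^{-\gamma/12+o(1)}\mathbb E\mathcal R$.*

**Theorem 2.** *In model (2), there is $c=c(\gamma)>0$ such that, uniformly under (4),*
$$I_n=\big(1+O(n^{-c})\big)\left(n+\frac{\zeta(3/2)}{\sqrt\pi}\,\frac{\mathbb E[\max_ts_t-\min_ts_t]}{(1-\rho^2)^{3/2}}\right),$$
*where $\zeta$ is the Riemann zeta function. Moreover, $\mathcal G(\Psi)=(1-O(n^{-c}))\mathcal I_n$. For each sufficiently large $n$, the estimator of Algorithm 1 satisfies $\sqrt m(\hat w-w)\to N(0,\mathcal G(\Psi)^{-1})$ in distribution as $m\to\infty$.*

### 4.3 The Threshold: Values of $\rho$ and $n$

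Let $\mathrm{eff}_n=\operatorname{tr}(\bar R^{-1})/I_n$ be the efficiency of the best GEE or QIF.

**Corollary 2.** *Assume (2) and (4), and write $1-\rho=b_nn^{-2/3}(\log n)^{1/3}$.*

*(a) If $b_n\to b\in[0,\infty]$, then*
$$\mathrm{eff}_n\to\Big(1+\frac{\zeta(3/2)}{\sqrt{3\pi b^3}}\Big)^{-1},$$
*read as $0$ at $b=0$ and $1$ at $b=\infty$. The efficiency of working independence has the same limit.*

*(b) Let $\rho=e^{-T/n}$ with $T>0$ fixed. Then*
$$I_n\sim\frac{\zeta(3/2)}{\sqrt\pi}\Big(\frac n{2T}\Big)^{3/2}\mathbb E\Big[\max_{[0,T]}Z-\min_{[0,T]}Z\Big],$$
*where $Z$ is the stationary Ornstein–Uhlenbeck process with covariance $e^{-|t-u|}$.*

## 5 Conclusion

In a fixed mixing Markov model, losing the order leaves to first order only the information in averages of functions of one record. In Gaussian autoregressive regression without lags, this makes working independence efficient. Under strong AR(1) correlation a second source of information appears. Equations linear in the residuals miss it, and the mean-shift equation recovers it.

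The results have limits. Theorem 2 requires Gaussian AR(1) errors and i.i.d. centered covariates, and it does not cover $1-\rho$ tending to zero more slowly than every power of $n$. Attainment is proved with the number of subjects tending to infinity first. The EEG outcomes of Chen et al. (2022) are binary, so Corollary 1 does not apply to that dataset directly. For a Markov model of such data, the criterion of Theorem 1 would have to be checked.

## Appendix

*Proof of Proposition 1.* The shuffled covariates are i.i.d. and independent of the shuffled errors. The score is therefore $-X^\top\nabla\log\bar p(r)$, with covariance $I_n\Sigma$.

For $\Psi=H^\top r$ we have $\mathbb E[\Psi S_n^\top]=\mathbb E[H^\top X]$ and $\operatorname{Cov}\Psi=\mathbb E[H^\top\bar RH]$. The choice $H=X$ gives $n\Sigma$. The matrix Cauchy–Schwarz inequality gives $\mathcal G(\Psi)\preceq\mathbb E[X^\top\bar R^{-1}X]=\operatorname{tr}(\bar R^{-1})\Sigma$, with equality for $H=\bar R^{-1}X$. Finally,
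$$\operatorname{tr}(\bar R^{-1})=\frac{n-1}{1-\bar\rho}+\frac1{1+(n-1)\bar\rho},$$
where $1-\bar\rho\asymp\min\{1,n(1-\rho)\}$ and $\bar\rho\le2/((n-1)(1-\rho))$. □

*Proof of Lemma 1.* Choose bounded, compactly supported $a',b'$ of mean one. All summands below are bounded, since $\chi$ is continuous and positive.

If $|t-u|>|\Lambda|$, then $\xi_t$ and $\xi_u$ are independent given the other records. Their conditional densities with respect to the marginal law are $\chi(\cdot,e_t)$ and $\chi(\cdot,e_u)$. Hence $p_n/(\chi(\xi_t,e_t)\chi(\xi_u,e_u))$ is unchanged when $\xi_t$ and $\xi_u$ are exchanged. There are only $O(n)$ other pairs, so (1) gives
$$\mathbb E[A(a,b)A(a',b')-A(a',b)A(a,b')\mid\mathcal U]=O(n).$$
The sum $A(a',b')$ has mean $n-|\Lambda|+1$, and the other three sums have mean zero. After centering, each has $L^4$ norm $O(\sqrt n)$, being a sum of bounded, exponentially mixing variables. Therefore $(n-|\Lambda|+1)\mathbb E[A(a,b)\mid\mathcal U]$ has $L^2$ norm $O(n)$. □

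*Proof of Theorem 1.* Call $F$ *local* if it is a centered $L^2$ function of $\xi_\Lambda$ for some finite interval $\Lambda$. Let $F_t$ be its shift by $t$, and let $\Sigma_nF$ be the sum of the shifts that fit in $[1,n]$. By condition 3,
$$\langle\!\langle F,F'\rangle\!\rangle:=\sum_t\mathbb E[FF'_t]=\lim_n n^{-1}\mathbb E[\Sigma_nF\,\Sigma_nF'],\qquad \langle\!\langle F,F\rangle\!\rangle\le C|\Lambda|\,\mathbb EF^2.\tag{7}$$
Let $\mathcal H$ be the Hilbert space obtained by factoring out null elements and completing. Let $\mathcal H_1$ be the subspace of functions of one record.

*Step 1: two orthogonal subspaces.* Condition on all records except those at interior multiples of $q+1$. The excepted records are then independent. This gives
$$\mathbb E[g\,\mathcal Kg]=\langle\!\langle g,g\rangle\!\rangle\ge\frac{1-\varrho^2}{q+1}\,\mathbb Eg^2.$$
So the bounded self-adjoint operator $\mathcal K$ is invertible, and $\mathcal H_1$ is closed.

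The seminorm $\|F\|_*=\limsup_n n^{-1/2}\|\mathbb E[\Sigma_nF\mid\mathcal U]\|_2$ is dominated by the norm of $\mathcal H$. It therefore extends to $\mathcal H$, and its kernel $\mathcal N$ is closed. Since $\Sigma_ng$ is $\mathcal U$-measurable for $g\in\mathcal H_1$, we have $\mathcal N\perp\mathcal H_1$.

We claim that $\mathcal H=\mathcal H_1\oplus\mathcal N$. It suffices to show that every $T\perp\mathcal N$ lies in $\mathcal H_1$.

*Step 2: $T$ is additive in each record.* By (7), for every $\Lambda$ there is a centered $T_\Lambda\in L^2(\xi_\Lambda)$ such that $\langle\!\langle T,F\rangle\!\rangle=\mathbb E[T_\Lambda F]$ for all centered $F\in L^2(\xi_\Lambda)$. We have $\|T_\Lambda\|_2=O(|\Lambda|^{1/2})$. These functions are compatible with shifts and with conditioning on smaller intervals.

Take $\Lambda\supseteq[-q,q]$. Lemma 1 puts $ab/\chi$ in $\mathcal N$ whenever $a$ and $b$ are centered, bounded and compactly supported. So $T_\Lambda ab$ integrates to zero under the product of the marginals of $\xi_0$ and $e_0$. Apply this to $a-(\mathbb Ea)a'$ and $b-(\mathbb Eb)b'$, with $a',b'$ fixed of mean one and $a,b$ arbitrary. It follows that
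$$T_\Lambda=g(\xi_0)+k(e_0)$$
almost surely, for measurable $g$ and $k$.

To see that $g\in L^2$, let $\xi_0'$ be a conditionally independent copy of $\xi_0$ given $e_0$. If $g_K$ is $g$ truncated to $[-K,K]$, then
$$2(1-\varrho^2)\operatorname{Var}g_K\le\mathbb E(g_K(\xi_0)-g_K(\xi_0'))^2\le2\,\mathbb ET_\Lambda^2.$$
Letting $K\to\infty$ gives $g\in L^2$, and we center it.

By the Markov property, $\mathbb E[k(e_0)\mid\xi_{[-q,q]}]$ does not depend on $\xi_0$. Comparing with $T_{[-q,q]}$ and using $\varrho<1$, we see that $g$ is the same for all $\Lambda\supseteq[-q,q]$.

*Step 3: the remainder vanishes.* The element $g\in\mathcal H$ is represented on $\Lambda$ by $\sum_t\mathbb E[g(\xi_t)\mid\xi_\Lambda]$. Only the term $t=0$ depends on $\xi_0$. Thus, for $T'=T-g$, the function $T'_\Lambda$ does not depend on $\xi_0$.

By shifting, $T'_{[-B,B]}$ does not depend on any $\xi_j$ with $|j|\le B-q$. The law of $\xi_{[-B,B]}$ is equivalent to a product measure, so $T'_{[-B,B]}$ is a function of the records with $|j|>B-q$. For fixed local $F$, condition 3 gives
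$$|\langle\!\langle T',F\rangle\!\rangle|\le C_F\sqrt B\,e^{-cB}\to0.$$
Hence $T=g$, which proves the claim.

*Step 4: the score.* Work with one component of the score. By conditions 1 and 2, $S_n=\Sigma_nF+O_{L^2}(1)$, where $F$ is the score of the transition density. Stationarity gives $\mathbb E[S_n\mid\xi_t]=S_1(\xi_t)$. Therefore $\langle\!\langle F,g'\rangle\!\rangle=\mathbb E[S_1g']$ for all $g'\in\mathcal H_1$, and the projection of $F$ onto $\mathcal H_1$ is $g=\mathcal K^{-1}S_1$. By the claim, $\|F-g\|_*=0$. This proves both displayed statements of the theorem.

Given linearly independent functions of one record, the limit of $\mathcal G/n$ for their sums is the Gram matrix of the projections of the components of $g$ onto their span in $\mathcal H$. It equals $\mathcal I$ exactly when that span contains every component of $g$. For the span of $S_1$, this means invariance under $\mathcal K^{-1}$, or equivalently under $\mathcal K$. □

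*Proof of Corollary 1.* The process $(x_t,y_t)$ is a stable Gaussian vector autoregression with nonsingular innovations, so conditions 1 and 2 hold. Its spectral density is bounded below and its covariances decay exponentially. This gives condition 3 for linear combinations of records, which suffices for Gaussian processes (Kolmogorov and Rozanov, 1960).

For $\tau=0$, the score $S_1$ is proportional to $x_0s_0$. The vector $\mathbb E[x_js_j\mid\xi_0]=\mathbb E[x_j\mid x_0]\,\mathbb E[s_j\mid s_0]$ is a matrix times $x_0s_0$, which proves (a). For general $\tau$, the law of one record depends on the coefficients only through $\operatorname{Cov}(x_t,y_t)$ and $\operatorname{Var}y_t$. The components of $S_1$ therefore span at most $p+1$ dimensions, which proves (b). □

*Proof of Lemma 2.* The density (5) is invariant under reversal of time, so $\Pi$ is symmetric.

Consider a term $(a,b,c,d)=(z_t,z_{t+1},z_u,z_{u+1})$ of $\mu^{(2)}$. If $t<u$, reverse the segment from $b$ to $c$. The path $\dots a,b,\dots,c,d\dots$ becomes $\dots a,c,\dots,b,d\dots$.

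If $t>u$, reverse the segment from $d$ to $a$ and then reverse the whole path. The path $\dots c,d,\dots,a,b\dots$ becomes $\dots b,d,\dots,a,c\dots$.

These operations define a bijection on orderings with two marked steps. It preserves the pair of endpoints and the lengths of all unmarked steps. It therefore preserves (5) divided by the two marked factors $\varphi$. Now apply (1). □

**Facts used in the remaining proofs.** A quantity is *negligible* if it is $O_\prec(n^{-A})$ for every $A$.

(F1) It is overwhelming that $\max|z_t|\le L/h$ and $\max|z_{t+1}-z_t|\le L_0$. Also $e^{CL_0}\prec1$, the quantity $e^{-cL}$ is negligible, and $h\le Cn^{-\gamma/2}$. For $|a|\le L/h$, the transition density of $z$ from $a$ to $b$ is $\varphi(b-a)(1+O_\prec(h))$ if $|b-a|\le L$, and is negligible otherwise.

(F2) Let $Y$ be an $n$-step martingale starting at zero. If its increments have predictable bounds $B_t\le n^C$, then $\max|Y_t|\prec1+(\sum B_t^2)^{1/2}$. If its increments are bounded by a constant, then $\max|Y_t|\prec1+\langle Y\rangle_n^{1/2}$. These follow from the inequalities of Azuma and of Freedman (1975), applied at each dyadic value of the right side. They hold simultaneously for polynomially many martingales.

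We obtain uniformity over levels and intervals from a grid of mesh $n^{-C}$ in $[-2L/h,2L/h]$. This grid has polynomial size by (4). Between grid points we use Lipschitz continuity for smooth sums and monotonicity for $N$ and $\mu$.

(F3) Suppose that $Y\prec Z$, that $Z\ge n^{-C}$ is $\mathcal U$-measurable, and that $\mathbb E\sup|Y|^2\le n^C$. Then $\mathbb E[Y\mid\mathcal U]\prec Z$, by the Cauchy–Schwarz and Markov inequalities. The moment condition holds in every use below. Indeed, the variables are bounded by polynomials in $n$ and $\max|z_t|$ times $\exp(C\max|z_{t+1}-z_t|+C\max|\sigma_t|)$, and the increments and the $\sigma_t$ are Gaussian with bounded variance.

(F4) Let $v_0'$ have Fourier transform $-\omega^2/(e^{\omega^2/2}-1)$, so that $v_0-\varphi*v_0=\varphi'$. The transforms of $\kappa$, $v'$ and $v_0'$ are analytic with Gaussian decay in $|\operatorname{Im}\omega|\le1$. Hence these functions and all their derivatives decay exponentially.

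*Proof of Lemma 3.* Let $N_y=N([y-L,y+L])$. The increments of $M_t(y)$ are bounded, and those with $|z_t-y|>L$ are negligible. The same holds for their derivatives in $y$. By (F2),
$$\max_t|M_t(y)|+|M'(y)|\prec1+\sqrt{N_y}.\tag{8}$$
Taylor's formula gives, for $|a|\le L/h$,
$$\mathbb Ev(\rho a+\sqrt\rho\,G-y)=\varphi*v(a-y)-(1-\rho)a\,\varphi*v'(a-y)+O_\prec(h^2e^{-c|a-y|}).$$
Sum the identity $\kappa=v-\varphi*v$ along the path and telescope. This yields
$$\sum_t\kappa(z_t-y)=M(y)-(1-\rho)\sum_tz_t\,\varphi*v'(z_t-y)+O_\prec(1+h^2N_y).\tag{9}$$
The same argument with $(\varphi',v_0)$ in place of $(\kappa,v)$ gives $f'(y)\prec1+\sqrt{N_y}+hN_y$.

(a) Let $f_j=\max_{|y-x|\le jL}f(y)$. Since $n^\beta\le f_j\le n$, some $j\in[3,4+\log_2n]$ has $f_{j+1}\le2f_j$. For $|y-x|\le jL$ we then have $N_y\le CLf_j$. The oscillation of $f$ on this interval is thus $O_\prec(\sqrt{f_j}+hf_j)$, which is $o(f_j)$. So $f_j\le2\nu$, and (a) follows.

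(b) By (F1) and (a), the compensator of $N(I)$ is $\nu|I|(1+O_\prec(\varepsilon))+O(1)$. The second part of (F2) gives the bound for $N(I)$.

The compensator of $\mu(I\times J)$ is $(N(I)+O(1))|J|(1+O_\prec(h))$. Its martingale increments are bounded by $1_I(z_t)/\varphi(d+4)$, and $\varphi(d)/\varphi(d+4)\prec1$. Multiply by $\varphi(d+4)$ and apply the first part of (F2).

Integration by parts in (b) also gives, for every unit interval $I\subset[x-2L,x+2L]$ and every $C^1$ function $g$,
$$\int_Ig\,dN-\nu\int_Ig\prec\nu\varepsilon\,\sup_I(|g|+|g'|).\tag{10}$$

(c) The first bound follows from (8) and (a). In (9), replacing the factor $z_t$ by $x$ costs $O_\prec(h^2\nu)$. By (10), $\sum_t\varphi*v'(z_t-x)=2\nu+O_\prec(\nu\varepsilon)$. Finally, $2(1-\rho)=h^2+O(h^4)$ and $h^2x\prec h$. □

*Proof of Lemma 4.* Measure all positions in test functions from $x$. Put $\delta=\nu^{-2/3}$, $A=[-\delta/2,\delta/2]$, $\alpha=\delta^{-1}1_A$ and $U=-2\varphi'$. Let $\alpha_0$ be a fixed smooth probability density supported in $[-1,1]$.

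*Step 1: averaging over nearby points.* Let $a,a'$ be points of the set with $|a-a'|\le\delta$. The logarithm of (5) is a quadratic form with bounded coefficients. Exchanging $a$ and $a'$ in an ordering changes it by $O(\delta(1+\max|\sigma_t|))$ and changes each $\sigma_t$ by $O(\delta)$. By (1) and (F3),
$$|D(a)-D(a')|\le C\delta\,\mathbb E[e^{C\max|\sigma_t|}\mid\mathcal U]\prec\delta.$$

By (5), $\sigma_t$ is the sum of $z_u-z_t$ over the neighbors $u$ of $t$, up to $O_\prec(h^3)$ at interior times and $O_\prec(h)$ at the two endpoints. After summation over $z_t\in A$, the forward and backward terms have the same conditional mean, by time reversal. For $a\in A$ and $|b-a|\le L_0$, we also have $U(b)/\varphi(b-a)=2(b-a)+O_\prec(\delta)$. Hence
$$N(A)D(x)=\delta\,\Pi(\alpha\otimes U)+O_\prec\big(N(A)(\delta+h^3)+h\big).\tag{11}$$

*Step 2: functions with zero marginals.* Let $I,J\subset[-2L,2L]$ be intervals of length $2$ at distance $d\le L_0$. Let $F$ be supported in $I\times J$, with zero integral in each variable separately. Suppose that one of the following holds:

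(i) $F$ is smooth and $\partial_a\partial_bF\prec\varphi(d)$;

(ii) $I=[-1,1]$ and $F=(\alpha-\alpha_0)\otimes u$, with $u$ smooth and $u'\prec\varphi(d)$.

We claim that
$$\Pi(F)\prec\nu\varepsilon\varepsilon'.\tag{12}$$

Let $\iota$ be the uniform density on $J$, and define the measure $\lambda(E)=\mu(1_E\otimes\iota)$. Apply Lemma 2 to the function $F\otimes\iota\otimes\iota$. This gives
$$\mathbb E\big[\mu(F)\,\mu(\iota\otimes\iota)-(\lambda\otimes\lambda)(F)\mid\mathcal U\big]\prec\nu.\tag{13}$$
The right side accounts for the terms with equal time indices. They vanish unless $z_t,z_{t+1}\in J$, so their sum is at most $C\sum_t\sup_b|F(z_t,b)|\prec\nu$.

Put $\lambda^\circ=\lambda-\nu\,\mathrm{Leb}$. Since the marginals of $F$ vanish, $(\lambda\otimes\lambda)(F)=(\lambda^\circ\otimes\lambda^\circ)(F)$. Lemma 3(b) gives three bounds:

- $\lambda^\circ(I')\prec\nu\varepsilon/\varphi(d)$ for intervals $I'\subset I$;
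- $\lambda^\circ(J')\prec\nu\varepsilon$ for intervals $J'\subset J$;
- $\lambda^\circ(\alpha)\prec\nu\varepsilon'/\varphi(d)$ in case (ii), because $\nu\delta=\nu^{1/3}$.

Integrating by parts in each variable in which the integrand is smooth, we obtain $(\lambda\otimes\lambda)(F)\prec\nu^2\varepsilon\varepsilon'$. In the same way, Lemma 3(b) gives $\mu(F)\prec\nu\varepsilon'$ and $\mu(\iota\otimes\iota)=\nu+O_\prec(\nu\varepsilon)$. Insert these bounds in (13) and use (F3). Since $\nu\varepsilon\varepsilon'\ge1$, this proves (12).

*Step 3: decomposition.* Define
$$F_0(a,b)=\tfrac12\big\{\alpha_0(a)U(b)+U(a)\alpha_0(b)-\varphi(a-b)(\kappa(a)+\kappa(b))\big\}.$$
Both marginals of $F_0$ vanish, because $\int U=0$ and $\kappa+\varphi*\kappa=U$. The symmetry of $\Pi$ gives
$$\Pi(\alpha\otimes U)=\sum_t\kappa(z_t-x)+O(1)+\Pi((\alpha-\alpha_0)\otimes U)+\Pi(F_0).\tag{14}$$

Let $(\vartheta_j)_{j\in\mathbb Z}$ be a smooth partition of unity by translates, with $\vartheta_j$ supported in $[j-1,j+1]$. Writing $U=\sum_j(-2\varphi\vartheta_j)'$ splits $(\alpha-\alpha_0)\otimes U$ into pieces which are of type (ii) when $d\le L_0$.

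By (F4), $F_0$ and each of its derivatives are bounded by $C\varphi(a-b)e^{C|a-b|-c|a|}$. Put $\bar F(a,b)=\int_{-\infty}^a\int_{-\infty}^bF_0$. For $a\ge b$, the zero marginals give $\bar F(a,b)=-\int_a^\infty\int_{-\infty}^bF_0$. This integral runs away from the diagonal, so $\bar F$ and its derivatives obey a bound of the same form. The case $a<b$ is symmetric. Hence
$$F_0=\sum_{i,j}\partial_a\partial_b\big(\bar F(a,b)\vartheta_i(a)\vartheta_j(b)\big),$$
and the pieces with $|i|\le L$ and $d\le L_0$ are of type (i).

In both decompositions, the pieces with $d>L_0$ or $|i|>L$ have a negligible total contribution, by (F1) and (F3). Only $O(L^2)$ pieces remain. So the last two terms of (14) are $O_\prec(\nu\varepsilon\varepsilon')$.

By Lemma 3, $N(A)=\nu\delta(1+O_\prec(\varepsilon'))$ and $\sum_t\kappa(z_t-x)\prec\nu\varepsilon$. Divide (11) by $N(A)$ and use $\delta+h^3+h\nu^{-1/3}\le C\varepsilon\varepsilon'$. □

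*Proof of Lemma 5.* For $j=\lfloor n^\gamma\rfloor$ we have $\operatorname{Var}(z_j-z_1)=2(1-\rho^{j-1})/h^2\ge cj$. This gives the first bound.

Let $k=\lceil n^{\gamma/3}\rceil$, and let $T_x$ be the first time at which $|z_t-x|\le L$. By (F1), it is overwhelming that $T_x\le n$ for all $x\in\mathcal B$. The levels with $n-k<T_x\le n$ lie within $L$ of the last $k$ positions. They have measure $O_\prec(\sqrt k)$.

Suppose that $T_x\le n-k$. Realize the innovations as increments of a Brownian motion. The total drift over $k$ steps is $O_\prec(kh)=o(1)$. So, on an overwhelming event,
$$z_{T_x+j}=z_{T_x}+\sqrt\rho\,B_j+O(1)\qquad(j\le k),$$
where $B$ is a Brownian motion independent of the past. It is also overwhelming that $B$ oscillates by at most $L/2$ on each unit time interval.

Let $K=\lceil\nu_0L^2\rceil$. If $\sqrt\rho\,B$ makes $K$ passages between $-3L$ and $3L$ before time $k$, then $z$ crosses $x$ at least $K$ times. In that case $N([x-L,x+L])\ge K$, so $f\ge c\nu_0L$ somewhere within $L$ of $x$. Lemma 3(a) then gives $x\notin\mathcal B$.

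The time needed for these passages has the law of the Brownian hitting time of a level of order $KL$. By the reflection principle, it exceeds $k$ with probability at most $CKL/\sqrt k=n^{-\gamma/12+o(1)}$. Integrate over $x$ and use $\int\mathbb P(T_x\le n)\,dx\le\mathbb E\mathcal R+2L$. Since $\sqrt k\le Cn^{-\gamma/3}\mathbb E\mathcal R$, the second bound follows. □

*Proof of Theorem 2.* Evaluate $\psi_t$ at the true coefficient, so that $\psi_t=\sum_u\kappa(z_u-z_t)/f(z_t)$.

*Step 1: the constant.* Put $g(a)=\operatorname{Var}v(a+G)=\frac12\mathbb E(v(a+G)-v(a+G'))^2$, with $G,G'$ independent standard normal. By Plancherel's identity,
$$c_0:=\int g=\frac1{2\pi}\int\frac{\omega^2(1-e^{-\omega^2})}{\sinh^2(\omega^2/2)}\,d\omega=\frac2\pi\int\frac{\omega^2}{e^{\omega^2}-1}\,d\omega=\frac{\zeta(3/2)}{\sqrt\pi}.$$
Let $\Delta_t(x)=M_{t+1}(x)-M_t(x)$. Its conditional variance is $g(z_t-x)+O_\prec(he^{-c|z_t-x|})$. By (F2) and (10), whenever $\nu=f(x)\ge n^\beta$,
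$$\sum_t\Delta_t(x)^2=c_0\nu+O_\prec(\nu\varepsilon).\tag{15}$$

*Step 2: dense windows.* Partition the line into windows of length $\ell=\lceil n^\beta\rceil$. Call a window $V$ *dense* if $\nu:=\sup_Vf\ge\nu_0$. For such a window, $\varepsilon\le Cn^{-\gamma/24}$, so $\ell\varepsilon=O(\ell^{-1/2})$. Repeated use of Lemma 3(a) gives $f=\nu(1+O_\prec(\ell\varepsilon))$ within distance $L$ of $V$. By (10) and Lemma 3(c),
$$\sum_{z_t\in V}\frac{M(z_t)^2}{f(z_t)^2}=\frac1\nu\int_VM(x)^2dx+O_\prec(\ell^2\varepsilon).$$

Now use $M^2=\sum_t\Delta_t^2+2\sum_tM_t\Delta_t$. In $\sum_t\int_VM_t\Delta_t\,dx$, the part with $|x-z_t|>L$ is negligible. The rest is a martingale with predictable increment bounds
$$B_t=CL\sup_V|M_t|\cdot1\{\operatorname{dist}(z_t,V)\le L\}.$$
We have $\sum_tB_t^2\prec\nu^2\ell$, so (F2) bounds this martingale by $O_\prec(\nu\sqrt\ell)$. Together with (15), this gives
$$\sum_{z_t\in V}\frac{M(z_t)^2}{f(z_t)^2}=c_0\ell\,\big(1+O_\prec(\ell^{-1/2})\big).\tag{16}$$
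On an overwhelming event, the dense windows lie in $[\min z_t-L,\max z_t+L]$ and cover $[\min z_t,\max z_t]\setminus\mathcal B$. Their total length is then $\mathcal R+O(L+|\mathcal B|)$.

At a point in a dense window, Lemmas 3(c) and 4 give
$$|D(z_t)-\psi_t|+\Big|D(z_t)+h^2z_t-\frac{M(z_t)}{f(z_t)}\Big|\prec n^{-c}\big(f(z_t)^{-1/2}+h\big).\tag{17}$$
The points in any unit interval contribute at most $1/\varphi(1)$ to $\sum_t1/f(z_t)$. The squares of the errors in (17) therefore sum to $O_\prec(n^{-c}(\mathcal R+1+nh^2))$.

*Step 3: the other points.* These have $f(z_t)<\nu_0$. If $f(z_t)\ge n^\beta$, then Lemmas 3 and 4 bound $D(z_t)$, $\psi_t$ and $h^2z_t$ by $O_\prec(f(z_t)^{-1/2})$, since $h^2\nu_0\le1$.

If $f(z_t)<n^\beta$, then Lemma 3(a) gives $f\le2n^\beta$ within $3L$ of $z_t$. As $f(z_t)\ge\varphi(0)$, we get $\psi_t\prec n^\beta$. Also $D(z_t)\prec1$, by (F3). In both cases,
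$$D(z_t)^2+\psi_t^2+h^4z_t^2\prec n^{3\beta}/f(z_t).$$
By Lemma 3(a), a unit interval containing such a point lies in $\mathcal B$. The total contribution of these points is therefore $O_\prec(n^{3\beta}|\mathcal B|)$. Since $3\beta<\gamma/12$, Lemma 5 bounds its mean by $O(n^{-c}\mathbb E\mathcal R)$.

*Step 4: conclusion.* All the variables above have polynomially bounded moments, so the exceptional events contribute $O(n^{-A})$ for every $A$. Combine Steps 2 and 3 using the triangle inequality in $L^2$. After decreasing $c$, we obtain
$$\mathbb E\sum_t(D(z_t)+h^2z_t)^2=c_0\,\mathbb E\mathcal R+O\big(n^{-c}(\mathbb E\mathcal R+nh^2)\big),$$
$$\mathbb E\sum_t(D(z_t)-\psi_t)^2=O\big(n^{-c}(\mathbb E\mathcal R+nh^2)\big).$$
We have $h\mathcal R=\max s_t-\min s_t$ and $h^2=(1-\rho^2)(1+O(n^{-\gamma}))$. The first estimate and (6) thus give the formula for $I_n$.

As in Proposition 1,
$$\mathcal G(\Psi)=\frac{\big(\mathbb E\sum_t\psi_tD(z_t)\big)^2}{h^2\,\mathbb E\sum_t\psi_t^2}\,\Sigma.$$
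This is $\mathcal I_n$ times the squared cosine of the $L^2$ angle between $\psi$ and $D$. The second estimate shows that this factor is $1-O(n^{-c})$.

For fixed $n$, each $\psi_t$ is a smooth function of the residuals with bounded derivatives, because its denominator is at least $\varphi(0)$. Least squares is $\sqrt m$-consistent, and $\mathbb E\nabla\Psi=-\mathbb E[\Psi S_n^\top]$ is nonsingular for large $n$. The limit law follows from the standard theorem on one-step estimators (van der Vaart, 1998, Section 5.7). □

*Proof of Corollary 2.* Let $H=n(1-\rho)$. We first show that $\mathbb E\max_ts_t\sim\sqrt{2\log H}$ when $H\to\infty$.

Split the series into $O(H)$ blocks of length about $1/(1-\rho)$. By the Sudakov–Fernique comparison with Brownian motion, each block maximum has bounded mean. Gaussian concentration then gives the upper bound $\sqrt{2\log H}+C$. For the lower bound, keep records at spacing $\lceil K/(1-\rho)\rceil$, so that their correlations are at most $e^{-K}$. The same comparison, now with independent variables, gives at least $(1-o(1))\sqrt{2(1-e^{-K})\log H}$. Let $K\to\infty$.

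If $0<b<\infty$, then $\log H\sim\frac13\log n$. Theorem 2 gives $I_n/n\to1+\zeta(3/2)/\sqrt{3\pi b^3}$, and Proposition 1 gives (a) in this case.

More generally, if $H\ge n^{1/10}$, the second term in Theorem 2 is of order $nb_n^{-3/2}$. This settles $b=\infty$, and also $b=0$ in that range. If $H<n^{1/10}$, then
$$\mathbb E[\max_ts_t-\min_ts_t]\ge\mathbb E|s_n-s_1|\ge c\min\{1,\sqrt H\},$$
and Proposition 1 again gives $\mathrm{eff}_n\to0$. Comparison with Brownian motion shows that this lower bound has the right order when $H\le1$, which also gives the last column of the table in Section 1.

For (b), realize $s_t$ as $Z(tT/n)$. The expected range converges by dominated convergence, and $1-\rho^2\sim2T/n$. □
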